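\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Rounds versus Bandwidth in Federated Edge Learning: Spatial Convergence for a Gaussian Task in Dense Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air aggregation lets \emph{federated edge learning} (FEEL) benefit from a growing device density $\lambda$, but it spends one channel use per model parameter in every round. We study what can be learned when the entire training process has fewer uplink channel uses than the model has parameters. The task is to learn an $S$-dimensional Gaussian mean in a typical cell of an interference-limited Poisson network with bounded path loss, Gaussian interfering symbols, an error-free downlink, and new devices in every round. The uplink budget is $\lfloor\rho S\rfloor\ge\log\lambda$ channel uses, with $0<\rho<1$ fixed, divided among $N$ rounds. We prove that, as $\lambda\to\infty$, the smallest error attainable by any protocol is $(\log\lambda)^{-\Theta(N)}$, uniformly in $S$ and in $N\le(\log\lambda)^{1/3-\kappa}$ for any fixed $\kappa>0$. The order of the exponent is thus set by the number of rounds and not by the bandwidth. The converse covers all analog, digital and hybrid codes. It also shows that polynomial decay in $\lambda$, which one round achieves at $\rho=1$, requires $\Omega(\log\lambda/\log\log\lambda)$ rounds at any $\rho<1$. With an unrestricted number of rounds we achieve the error $\exp(-(\log\lambda)^{1/3-o(1)})$; whether this is optimal is left open.
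\end{abstract}

\section{Introduction}

In \emph{federated edge learning} (FEEL), a base station (BS) trains a model on data that remain at mobile devices. Training proceeds in rounds, each consisting of a broadcast, a local computation and an upload. The latency therefore depends on two resources: the number of uplink channel uses and the number of rounds. Over-the-air aggregation makes the former independent of the number of devices by letting all of them transmit at once \cite{zhu,amiri}. It does not remove the dependence on the model dimension $S$.

Lin \emph{et al.} \cite{lin} placed FEEL in a large cellular network and asked how convergence in a typical cell, called \emph{spatial convergence}, depends on network parameters. They found that the benefit of densification saturates for digital transmission, because interference limits the number of decodable devices. For analog transmission, the aggregation error keeps falling as the density $\lambda$ grows. In both schemes, however, the duration of a single upload is proportional to $S$ and does not decrease with $\lambda$. This raises the question of whether a dense network can finish learning in fewer than $S$ channel uses altogether, and how many rounds that takes.

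One approach to short uploads is to sparsify the updates and send linear sketches \cite{amiri}. It relies on structure in the updates, since a sketch with $m$ rows leaves $S-m$ directions unmeasured. From the information-theoretic perspective, the closest model is the Gaussian sensor network of Gastpar and Vetterli \cite{gv}. There, uncoded transmission is optimal at one channel use per source symbol \cite{gastpar} and is exponentially better than separate source and channel coding. Lee, Barnes and \"Ozg\"ur \cite{lee} proved minimax counterparts for one-round estimation and pointed out that their analog scheme needs at least $S$ channel uses. The converse bounds for general codes in \cite{gv,lee} rest on channel capacity and permit polynomial decay in the number of devices at any fixed bandwidth ratio. Multi-round optimization over a Gaussian channel is treated in \cite{jha} for a single transmitter, which can quantize the vector to be sent. In FEEL, no device knows that vector accurately. Finally, adaptivity is known to be very powerful for noiseless continuous measurements, $O(\log S)$ of which recover a vector to any precision \cite{knu}. These results do not determine what a round of interaction is worth over a multi-access channel.

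We answer this question for the task of learning a Gaussian mean in the high-mobility network of \cite{lin}, with bounded path loss. The total uplink budget is $m=\lfloor\rho S\rfloor\ge\log\lambda$ with $0<\rho<1$ fixed, and $\lambda\to\infty$. Our findings are as follows.

\begin{itemize}
\item \textbf{Spatial convergence for staircase transmission:} We design a nonlinear analog scheme in which the channel itself produces a nearly quantized version of the true gradient. For fixed $N$, it achieves the error $(\log\lambda)^{-2N+o(1)}$. With a growing number of rounds, its error falls faster than every power of $\log\lambda$.

\item \textbf{Spatial convergence for arbitrary transmission:} No protocol with $N\le\log\lambda$ rounds achieves an error below $(\log\lambda)^{-7(N+2)/(1-\rho)}$. This holds for every dimension $S$, and for encoders that depend arbitrarily on all earlier channel outputs.

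\item \textbf{Learning latency:} The two bounds match, up to a constant factor in the exponent, for $N\le(\log\lambda)^{1/3-\kappa}$. For any target $\varepsilon$ between $\exp(-(\log\lambda)^{1/3-\kappa})$ and $1/\log\lambda$, the necessary and sufficient number of rounds is $\Theta(\log(1/\varepsilon)/\log\log\lambda)$.
\end{itemize}

The main difficulty lies in the converse. After one round, the posterior distribution of the model may concentrate near a complicated surface, and later encoders may be tailored to that surface. We use two tools that require no knowledge of the posterior. The first replaces the aggregate signal by a random polynomial of degree $O(\log\lambda)$ that is accurate at each fixed model. The second bounds how well adaptively chosen polynomial measurements can localize a point, with a loss per coordinate that does not depend on $S$. The sources of the underlying ideas are credited where they are used.

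Section II describes the models. Sections III and IV present the scheme and the converse. Section V combines them, and Section VI lists what remains open.

\section{Models and Metrics}

Throughout, $L=\log\lambda$ and $\ell=\log L$, with natural logarithms. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\partial f$ for the Jacobian matrix of $f$. Asymptotic notation refers to $\lambda\to\infty$ and is uniform in $S$, $m$ and $N$ over the stated ranges.

\subsection{Network Topology Model}

The typical cell $\mathcal C_0$ is a fixed hexagon of area $|\mathcal C_0|$ with its BS at the origin. In round $n$, the devices form a Poisson point process $\Phi_n$ of density $\lambda$ on the plane. As in the high-mobility case of \cite{lin}, these processes are independent over rounds, and each device takes part in one round only.

A device at $X$ has the channel gain $G_X(1+|X|^2)^{-\alpha/2}$, where $\alpha>2$. The fading gains $G_X$ are independent unit-mean exponential variables that stay constant within a round. Unlike in \cite{lin}, the path gain is bounded, as it is for an elevated BS antenna.

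\subsection{Federated Learning Model}

The true model is $\theta\sim\mathcal N(0,I_S)$, independent of the network. Each device in $\mathcal C_0$ holds
\begin{equation}
u_X=\theta+\sigma\xi_X,
\end{equation}
where $\sigma>0$ is fixed and the $\xi_X\sim\mathcal N(0,I_S)$ are independent. One may regard $u_X$ as the mean of a local dataset. With the per-sample loss $\frac12|w-u|^2$, the true loss $F$ has the gradient $\nabla F(w)=w-\theta$, and $w-u_X$ is an unbiased local gradient. The task satisfies Assumptions 1--3 of \cite{lin}.

\subsection{Uplink Transmission Model}

We count real channel uses and assume that devices in $\mathcal C_0$ compensate their channel phases. All other devices send independent $\mathcal N(0,1)$ symbols, and thermal noise is neglected. Let $a_X^2$ be the channel gain of $X$ divided by the total interference power in its round, with $a_X>0$. After normalization, the signal received in round $n$ is
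\begin{equation}\label{eq:channel}
y_n=\sum_{X\in\Phi_n\cap\mathcal C_0}a_Xx_X+z_n,\qquad z_n\sim\mathcal N(0,I_{m_n}).
\end{equation}

The \emph{state} consists of all locations, all gains, and any random seeds used by the protocol. An \emph{$(N,m)$-protocol} has predetermined round lengths $m_n\ge0$ with $\sum_{n=1}^Nm_n\le m$. In round $n$, the signal $x_X\in\R^{m_n}$ is an arbitrary measurable function of $X$, $u_X$, the state, and the past outputs $y_{<n}$. The downlink is thus error-free and unconstrained. The final model $\hat w$ is a measurable function of the state and $y=(y_1,\dots,y_N)$. The only restriction is the cell-wide average power constraint
\begin{equation}\label{eq:power}
\E\sum_{n=1}^N\sum_{X\in\Phi_n\cap\mathcal C_0}|x_X|^2\le\lambda|\mathcal C_0|m.
\end{equation}

Let $K_n$ be the number of devices in $\Phi_n\cap\mathcal C_0$. The network geometry enters the analysis through the following lemma, in which $X$ ranges over these devices.

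\begin{lemma}[Dense-Network Channel]\label{lem:net}
There is a constant $c_0$ such that, in each round, with probability $1-O(1/\lambda)$,
\begin{equation}\label{eq:net}
K_n\le c_0\lambda,\qquad \max_Xa_X^2\le\frac{c_0L}{\lambda},\qquad \sum_Xa_X^2\le c_0,\qquad \sum_Xa_X\ge\frac{\sqrt\lambda}{c_0}.
\end{equation}
\end{lemma}
\begin{proof}
Consider $K_n$, the interference power, the sum of the in-cell gains, and the sum of their square roots. By Campbell's theorem, each has a mean proportional to $\lambda$ and a variance $O(\lambda)$. By Chebyshev's inequality, each is within a factor of two of its mean with probability $1-O(1/\lambda)$. Moreover, the expected number of in-cell devices with $G_X>2L$ is $|\mathcal C_0|/\lambda$.
\end{proof}

\subsection{Learning Performance Metrics}

Fix $\delta\in(0,1)$. We adapt the spatial convergence criterion of \cite{lin} by applying it to the final model and normalizing by the dimension:
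\begin{equation}\label{eq:crit}
\Pr\left(|\nabla F(\hat w)|^2>\varepsilon S\right)\le\delta.
\end{equation}
The probability is over the network, the task and the channel. The \emph{optimal error} $\varepsilon^\star(N,m)$ is the infimum of those $\varepsilon$ for which some $(N,m)$-protocol satisfies \eqref{eq:crit}. With $B$ channel uses per second, the \emph{learning latency} is at most
\begin{equation}\label{eq:lat}
T_\Sigma=m/B+N(t_{\rm cmp}+t_{\rm bc}),
\end{equation}
where $t_{\rm cmp}$ and $t_{\rm bc}$ are the computation and broadcasting times of a round.

\begin{remark}[Full Bandwidth]\label{rem:full}\emph{
If $m\ge S$, the devices can send $u_X/\sqrt{1+\sigma^2}$ as in \cite{gv}. Rescaling $y_1$ gives the per-coordinate mean squared error $(\sigma^2\sum a_X^2+1+\sigma^2)/(\sum a_X)^2$. Hence $\varepsilon^\star(1,S)=O(1/\lambda)$ by Lemma~\ref{lem:net}.}
\end{remark}

\section{Spatial Convergence for the Staircase-Transmission Case}

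Coherent aggregation gives each channel use a precision of order $L$ bits. To use this precision for several parameters, one would like to send a quantized gradient. The devices cannot agree on a quantization because their data are noisy. They can, however, send unbiased estimates of a \emph{polynomial} of the gradient, as is done in functional estimation \cite{cailow}. We therefore need a polynomial that resembles a quantizer.

\subsection{Transmission Scheme}

The polynomial is built from the Dolph--Chebyshev window \cite{dolph}.

\begin{lemma}[Staircase Polynomial]\label{lem:stair}
Let $J\ge2$ be an integer and $\omega,\eta\in(0,1]$. Set
\[
k=\left\lceil\frac1\omega\log\frac{252J}{\omega^2\eta}\right\rceil,\qquad d=2kJ+1.
\]
There exist a strictly increasing real polynomial $\psi$ of degree $d$ and a set $\mathcal Q$ of $J$ real numbers such that:
\begin{enumerate}
\item[(a)] $\dist(\psi(x),\mathcal Q)\le\eta$ for all $x\in[-1,1]$ outside a set of measure at most $2\omega$;
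\item[(b)] $|x-x'|\le2\pi/J+|\psi(x)-\psi(x')|$ for all real $x,x'$;
\item[(c)] $|\psi(x)|\le(5+10|x|)^d$ for all complex $x$.
\end{enumerate}
\end{lemma}

A vector with most entries in $\mathcal Q$ can be compressed linearly. The next lemma is a finite-length version of the linear coding of discrete--continuous mixtures by Wu and Verd\'u \cite{wuverdu}.

\begin{lemma}[Linear Compression]\label{lem:embed}
Let $4\le m'\le S$, $\beta=m'/S$ and $\mu=\beta(J+1)^{-4/\beta}/2400$. Let $\mathcal M\subset\R^S$ consist of the vectors with at most $m'/8$ entries outside $\mathcal Q$. There is a matrix $A\in\R^{m'\times S}$ of operator norm at most one such that $|A(s-s')|\ge\mu|s-s'|$ for all $s,s'\in\mathcal M$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:blocks}. Given an integer $J\ge26$, we apply them with
\begin{equation}\label{eq:param}
m'=\lfloor m/N\rfloor,\qquad \omega=\frac{\beta}{64},\qquad \eta=\frac{\mu\sqrt\beta}{7J},
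\end{equation}
and define the radii $r_n=\ell(8\pi/J)^n$. As in feedback coding \cite{sk}, each round magnifies the remaining error. Starting from $w_0=0$, round $n$ has three steps, in which $\psi$ acts on each coordinate.

\begin{enumerate}
\item \emph{Broadcasting.} The BS announces $w_{n-1}$ and a fresh dither $t$, uniform on $[-\frac12,\frac12]^S$. These define the affine map $Z(u)=(u-w_{n-1})/(4r_{n-1})+t$. The vector to be conveyed is $s=\psi(Z(\theta))$.

\item \emph{Uploading.} With $\mathrm i=\sqrt{-1}$ and $\xi'\sim\mathcal N(0,I_S)$, device $X$ computes $s_X$ and sends $x_X$, where
\begin{equation}\label{eq:enc}
s_X=\E_{\xi'}\,\psi\big(Z(u_X+\mathrm i\sigma\xi')\big),\qquad x_X=\sqrt\beta\,\lambda^{-1/4}As_X.
\end{equation}
The vector $s_X$ is real because $\xi'$ is symmetric.

\item \emph{Updating.} The BS forms $\tilde y=\lambda^{1/4}y_n/(\sqrt\beta\sum_Xa_X)$ and finds $\tilde s\in\mathcal M$ minimizing $|\tilde y-A\tilde s|$. It obtains $w_n$ by clipping the entries of $Z^{-1}(\psi^{-1}(\tilde s))$ to $[-L,L]$. If the cell is empty, it keeps $w_n=w_{n-1}$.
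\end{enumerate}

\subsection{Spatial Convergence Analysis}

\begin{theorem}[Spatial Convergence with Staircase Transmission]\label{thm:ach}
In the model of Section II, there is an absolute constant $C$ with the following property. For $L\le m\le S$ and $N\ge1$, some $(N,m)$-protocol satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:ach}
\frac{|\nabla F(\hat w)|^2}{S}\le4\ell^2\left(\frac{CN^3\ell^2}{(m/S)^2L}\right)^{2N}.
\end{equation}
In this protocol, every device has average power at most one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

For fixed $N$ and $m/S$, each round divides the error bound by $L^{2-o(1)}$. The factor $N^3$ has two causes. Shorter rounds need flatter steps, which multiplies the degree of $\psi$ by about $N^2$. Later rounds also magnify the data noise, which divides the affordable degree by about $N$.

\section{Spatial Convergence for the Arbitrary-Transmission Case}

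We now show that no protocol does substantially better. By Lemma~\ref{lem:net}, independent contributions of the devices add up to at most about the level of the interference. Only the conditional mean of $y_n$ given $\theta$ and the past can be received with high precision. This mean is a Gaussian smoothing of an arbitrary function. In high dimension, such a function need not be uniformly close to a polynomial of low degree. It is close, at any given point, to a polynomial selected using a few noisy copies of that point.

\begin{lemma}[Random Local Polynomials]\label{lem:poly}
Let $f:\R^S\to\R^{m'}$ be measurable and let $k\ge1$ be an integer. There are polynomial maps $p(\cdot\,;v)$ of degree at most $2k$, with coefficients measurable in $v\in(\R^S)^k$, for which the following holds. Let $\theta$ be any point with $e(\theta):=\E|f(\theta+\sigma\xi)|^2<\infty$, where $\xi\sim\mathcal N(0,I_S)$. Let $V$ consist of $k$ independent $\mathcal N(\theta,\frac{\sigma^2}{4k}I_S)$ vectors. Then
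\begin{align}
\E\,\big|p(\theta;V)-\E f(\theta+\sigma\xi)\big|^2&\le4^{1-k}e(\theta),\label{eq:p1}\\
\E\,|\partial p(\theta;V)|^2&\le8k^34^k\sigma^{-2}e(\theta),\label{eq:p2}
\end{align}
where the Jacobian is taken with $V$ fixed.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poly}. The construction is a Gaussian analogue of the self-correction of Reed--Muller codes \cite{akklr}.
\end{proof}

It remains to understand $N$ rounds of polynomial measurements, where each round depends arbitrarily on the earlier results.

\begin{lemma}[Volume Bound for Adaptive Polynomial Measurements]\label{lem:vol}
Let $d\ge2$ be an integer, $m=\sum_{n=1}^Nm_n\le S$, and $0<r\le1$. Let $p_n(\cdot\,;y_{<n}):\R^S\to\R^{m_n}$ be polynomial maps of degree at most $d$ with coefficients measurable in $y_{<n}$, and let $\hat w:\R^m\to\R^S$ be measurable. Let $\mathcal U\subset\R^{S+m}$ be the set of pairs $(\theta,y)$ satisfying
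\begin{gather*}
|\theta|^2+\sum_n|y_n-p_n(\theta;y_{<n})|^2<S,\qquad \sum_n|\partial p_n(\theta;y_{<n})|^2<e^dS,\\
|\theta-\hat w(y)|^2\le r^2S.
\end{gather*}
Then, for an absolute constant $C$,
\begin{equation}\label{eq:vol}
\operatorname{vol}(\mathcal U)\le r^{S-m}\,d^{\,3NS+4m}\exp\big(CNS\sqrt{\log d}\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:vol}.
\end{proof}

The proof follows the idea of Yomdin's quantitative Sard theorem \cite{yomdin}: select one point in every fiber and bound the degree of the selection. A direct application would involve a Jacobian determinant of degree proportional to $S$ and would lose a factor $S^{O(S)}$ in each round. We avoid this loss by replacing the determinant with a trace estimator of Hutchinson's type \cite{hutch}, which we show to be accurate at all $\theta$ simultaneously. The two lemmas yield the main result of this section.

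\begin{theorem}[Spatial Convergence with Arbitrary Transmission]\label{thm:conv}
In the model of Section II, fix $\rho\in(0,1)$. Uniformly over all $S$, all $m\le\rho S$, all $1\le N\le L$ and all $(N,m)$-protocols,
\begin{equation}\label{eq:conv}
\Pr\left(\frac{|\nabla F(\hat w)|^2}{S}\le L^{-\frac{7(N+2)}{1-\rho}}\right)=o(1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

This is a strong converse. At the accuracy in \eqref{eq:conv}, the probability that the typical cell converges tends to zero, so a larger tolerance $\delta$ does not help.

\section{Round Complexity and Learning Latency}

\begin{theorem}[Rounds versus Accuracy]\label{thm:main}
In the model of Section II, fix $\rho,\delta\in(0,1)$ and $\kappa\in(0,\frac13)$. Let $m=\lfloor\rho S\rfloor\ge L$. The following hold for all $\lambda$ above a threshold that does not depend on $S$ or $N$.
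\begin{enumerate}
\item[(a)] For $1\le N\le L^{1/3-\kappa}$,
\begin{equation}\label{eq:main}
L^{-\frac{21N}{1-\rho}}\le\varepsilon^\star(N,m)\le L^{-5\kappa N}.
\end{equation}
\item[(b)] For $\exp(-L^{1/3-\kappa})\le\varepsilon\le1/L$, the least number of rounds with which \eqref{eq:crit} can be met is $\Theta(\log(1/\varepsilon)/\ell)$. The implied constants depend only on $\rho$ and $\kappa$.
\item[(c)] For $N=\lceil L^{1/3}/\ell\rceil$, we have $\varepsilon^\star(N,m)\le\exp(-L^{1/3}/\ell)$.
\item[(d)] If $\varepsilon^\star(N,m)\le\lambda^{-c}$ with $0<c\le1$, then $N\ge c(1-\rho)L/(7\ell)-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:conv} gives $\varepsilon^\star(N,m)\ge L^{-7(N+2)/(1-\rho)}$ for $N\le L$. This implies the lower bound in (a). It also implies (d), which is trivial for $N>L$. For $N\le L^{1/3-\kappa}$, the ratio in parentheses in \eqref{eq:ach} is at most $L^{-3\kappa+o(1)}$, which gives the upper bound in (a). In (b), the choice $N=\lceil\log(1/\varepsilon)/(\kappa\ell)\rceil$ lies in the range of (a) and suffices, while (a) forces $N\ge(1-\rho)\log(1/\varepsilon)/(21\ell)$. In (c), the ratio in \eqref{eq:ach} is $O(1/\ell)$.
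\end{proof}

\begin{remark}[Learning Latency]\emph{
The results describe the roles of the two terms in \eqref{eq:lat}.
\begin{itemize}
\item \emph{(Bandwidth)} There is a threshold at one channel use per parameter. At $\rho=1$, one round gives the error $O(1/\lambda)$ by Remark~\ref{rem:full}. At any fixed $\rho<1$, the same accuracy needs $\Omega(L/\ell)$ rounds, if it can be reached at all.
\item \emph{(Rounds)} Below the threshold, a constant factor in rounds outweighs a constant factor in bandwidth. Fix $N$ and $\rho'\in(0,\frac12)$, and let $\lfloor\rho'S\rfloor\ge L$. For large $\lambda$, the scheme with $7N+15$ rounds and $\lfloor\rho'S\rfloor$ channel uses has a smaller error than every protocol with $N$ rounds and $\lfloor S/2\rfloor$ channel uses.
\item \emph{(Device density)} For a fixed target $\varepsilon$ and $S\ge L^{3/2}$, Theorem~\ref{thm:ach} with $N=1$ needs only $O(S\ell^{3/2}/\sqrt L)$ channel uses. For this task, the uplink latency per parameter therefore tends to zero as the network becomes denser, unlike that of the two schemes in \cite{lin}.
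\end{itemize}}
\end{remark}

\section{Concluding Remarks}

For a Gaussian task in a dense high-mobility network, we have determined how the optimal error depends on the number of rounds when the uplink has a fixed fraction of one channel use per parameter. Up to $(\log\lambda)^{1/3-\kappa}$ rounds, each round is worth a power of $\log\lambda$.

Several questions remain. For $N\to\infty$ with $N=L^{o(1)}$, our bounds place the exponent per round between $2$ and $7/(1-\rho)$, and its value is unknown. Beyond $L^{1/3}$ rounds the bounds do not match; in particular, we have not excluded polynomial decay with unlimited interaction. The converse uses new devices in every round and does not cover devices that keep their data across rounds. Finally, the scheme is asymptotic, relies on Gaussian data noise of known variance, and decodes by exhaustive search.

\appendices

\section{Proofs of Lemmas \ref{lem:stair} and \ref{lem:embed}}\label{app:blocks}

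\subsection{Proof of Lemma \ref{lem:stair}}

Let $T_j$ be the Chebyshev polynomial of degree $j$ and define
\[
\psi(x)=\eta\int_0^xT_k\!\left(\frac{T_J(u)}{\cos\omega}\right)^2du.
\]
This polynomial is strictly increasing and has degree $d$.

(a) Write $x=\cos\phi$ with $\phi\in[0,\pi]$. The inequality $|T_J(x)|\le\cos\omega$ holds on $J$ intervals. It fails on a set of $\phi$ of measure $2\omega$, and hence on a set of $x$ of measure at most $2\omega$. On the $J$ intervals we have $0\le\psi'\le\eta$. Take $\mathcal Q$ to be the values of $\psi$ at their midpoints.

(b) Call $x$ \emph{steep} if $|T_J(x)|\ge\cos(\omega/2)$. Since
\[
\frac{\cos(\omega/2)}{\cos\omega}\ge\frac1{\cos(\omega/2)}\ge\cosh(\omega/2),
\]
every steep point satisfies $\psi'(x)\ge\eta e^{k\omega}/4\ge63J/\omega^2$. All $x$ with $|x|\ge1$ are steep. The points $\cos(j\pi/J)$ divide $[-1,1]$ into gaps of length at most $\pi/J$. Each gap contains a steep interval of length at least $1-\cos(\omega/(2J))\ge\omega^2/(20J^2)$. The average of $\psi'$ over each gap is therefore at least one. After at most two incomplete gaps are removed, any interval consists of complete gaps and parts outside $[-1,1]$. This proves (b).

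(c) The Chebyshev recursion gives $|T_j(x)|\le(1+2|x|)^j$. As $\cos\omega\ge\frac12$, the integrand has modulus at most $(5+10|x|)^{2kJ}$ on the segment from $0$ to $x$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:embed}}

Label each entry of a vector in $\mathcal M$ either by its value in $\mathcal Q$ or as free. Given the labels of $s$ and $s'$, the difference $s-s'$ lies in the span of one fixed vector and at most $m'/4$ coordinate vectors. All differences therefore lie in at most $(J+1)^{2S}$ subspaces of dimension at most $m'/2$. In the unit sphere of each, choose a $\mu$-net with at most $(3/\mu)^{m'/2}$ points.

Let $G$ be a standard Gaussian $m'\times S$ matrix and $A=G/(4\sqrt S)$. The expected operator norm of $G$ is at most $2\sqrt S$, so $A$ has norm at most one with probability at least $\frac12$. For a unit vector $x$, the bound $\Pr(\chi^2_{m'}\le tm')\le(et)^{m'/2}$ gives $\Pr(|Ax|\le2\mu)\le(14\mu/\sqrt\beta)^{m'}$. The probability that this happens for some net point is at most
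\[
(J+1)^{2S}(588\mu/\beta)^{m'/2}\le2^{-m'}<\tfrac12.
\]
Hence some $A$ has norm at most one and satisfies $|Ax|>2\mu$ on all the nets. It then satisfies $|Ax|\ge\mu$ on all the spheres. \hfill$\square$

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

\emph{Parameters.} Let $J=\lfloor c(m/S)^2L/(N^3\ell^2)\rfloor$, with an absolute constant $c\le1$ chosen below, and let $C=16\pi/c$. If $J<26$, the right side of \eqref{eq:ach} exceeds $4\ell^2$, and $\hat w=0$ suffices by Markov's inequality. Assume therefore that $J\ge26$. Then, for large $\lambda$,
\[
N\le L^{1/3},\qquad m'\ge\tfrac12L^{2/3},\qquad \beta\ge\frac{m}{2NS}\ge L^{-1/2},\qquad r_0>\dots>r_N\ge L^{-N}.
\]
By \eqref{eq:param}, $\log(1/\eta)=O(\beta^{-1}\log J)$. Thus $d=O(J\beta^{-2}\ell)=O(cL/(N\ell))$ with absolute constants. Choose $c$ so that
\begin{equation}\label{eq:deg}
d\le L/(12N\ell).
\end{equation}
Since $\log(1/\eta)\le k\le d$, we also have $\eta\ge\lambda^{-1/8}$.

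\emph{Power.} The entries of $w_{n-1}$ always lie in $[-L,L]$, and a standard Gaussian variable has $2d$-th moment at most $(2d)^d$. Jensen's inequality, Lemma~\ref{lem:stair}(c) and \eqref{eq:deg} give, conditionally on the locations and gains,
\begin{equation}\label{eq:mom}
\E|s_X|^2\le S\left(C_\sigma(L+\sqrt d)L^N\right)^{2d}\le SL^{6Nd}\le S\lambda^{1/2}
\end{equation}
for large $\lambda$, where $C_\sigma$ depends only on $\sigma$. Hence $\E|x_X|^2\le m'$, and \eqref{eq:power} holds.

\emph{Aggregation error.} For independent standard Gaussian scalars, $\E(\xi+\mathrm i\xi')^j=0$ for all $j\ge1$. Given $\theta$, the state and the past, the $s_X$ are therefore independent with mean $s$. If \eqref{eq:net} holds, \eqref{eq:mom} yields
\[
\E|\tilde y-As|^2\le\lambda^{1/2}S\,\frac{\sum a_X^2+1}{(\sum a_X)^2}=O(\lambda^{-1/2}S).
\]
Consequently, in each round and with probability $1-O(\lambda^{-1/4})$,
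\begin{equation}\label{eq:agg}
|\tilde y-As|\le\eta\sqrt S.
\end{equation}

\emph{Induction over rounds.} We show that, with probability $1-o(1)$, for all $0\le n\le N$,
\begin{equation}\label{eq:inv}
\dist\big(\theta-w_n,[-r_n,r_n]^S\big)\le r_n\sqrt{m'}/4.
\end{equation}
For $a\ge0$ we have $\E\dist(\theta,[-a,a]^S)^2\le Se^{-a^2/2}$. Apply Markov's inequality with $a=\ell$ and $a=L$. With probability $1-o(1)$, \eqref{eq:inv} holds for $n=0$ and
\begin{equation}\label{eq:clip}
\dist(\theta,[-L,L]^S)\le r_N\sqrt{m'}/8.
\end{equation}

Suppose that \eqref{eq:inv} holds for $n-1$. At most $m'/16$ entries of $\theta-w_{n-1}$ exceed $2r_{n-1}$ in magnitude. The remaining entries of $Z(\theta)$ lie in $[-1,1]$. Owing to the dither, they fall in the exceptional set of Lemma~\ref{lem:stair}(a) independently, each with probability at most $\beta/32$. By the Chernoff bound, at most $m'/16$ of them do so, except with probability $e^{-m'/96}$.

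In that case, some $s^\circ\in\mathcal M$ satisfies $|s-s^\circ|\le\eta\sqrt S$. By \eqref{eq:agg} and the choice of $\tilde s$, we have $|A(\tilde s-s^\circ)|\le4\eta\sqrt S$. Lemma~\ref{lem:embed} then gives $|\tilde s-s|\le5\eta\sqrt S/\mu$. By Lemma~\ref{lem:stair}(b), the unclipped estimate $\tilde w=Z^{-1}(\psi^{-1}(\tilde s))$ satisfies
\[
\dist\big(\theta-\tilde w,[-r_n,r_n]^S\big)\le\frac{20r_{n-1}\eta\sqrt S}{\mu}=\frac{20r_{n-1}\sqrt{m'}}{7J}\le\frac{r_n\sqrt{m'}}8.
\]
Clipping both $\theta$ and $\tilde w$ does not increase the magnitude of any entry of their difference. Adding \eqref{eq:clip} proves \eqref{eq:inv} for $n$.

The total failure probability is $o(1)+N(e^{-m'/96}+O(\lambda^{-1/4}))=o(1)$. Finally, \eqref{eq:inv} implies $|\theta-w_N|^2\le4r_N^2S$, which gives \eqref{eq:ach} with $\hat w=w_N$. \hfill$\square$

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

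Let $\tau=\sigma/\sqrt{4k}$ and let $W_1,\dots,W_{4k}$ be independent $\mathcal N(0,I_S)$ vectors. Put $V_i=\theta+\tau W_i$ for $i\le k$, and define
\[
Y=f\Big(\theta+\tau\sum_{i=1}^{4k}W_i\Big),\qquad Y_I=\E[Y\mid W_i,\ i\in I].
\]
Write $\|\cdot\|$ for the mean-square norm. Then $\|Y\|^2=e(\theta)$ and $Y_\emptyset=\E f(\theta+\sigma\xi)$.

The Hoeffding components $\sum_{I\subset I'}(-1)^{|I'\setminus I|}Y_I$, indexed by $I'\subset\{1,\dots,4k\}$, are orthogonal and sum to $Y$ \cite{es}. By symmetry, the $\binom{4k}{k}\ge4^k$ components with $|I'|=k$ have equal norms. Therefore
\begin{equation}\label{eq:hoeff}
\Big\|Y_\emptyset-\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{|I|+1}Y_I\Big\|\le2^{-k}\|Y\|.
\end{equation}

Fix a nonempty $I\subset\{1,\dots,k\}$ and let $i=\min I$. Then
\[
Y_I=f_I\Big(V_i+\tau\sum_{j\in I\setminus\{i\}}W_j\Big),\qquad f_I(x)=\E f\big(x+\tau\sqrt{4k-|I|}\,\xi\big).
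\]
The function $f_I$ does not depend on $\theta$. With $V_i$ fixed, expand this expression in Hermite polynomials of $(W_j)_{j\in I\setminus\{i\}}$, and let $P_I$ be its truncation at total degree $2k$. If the expression is not square integrable, set $P_I=0$; this has probability zero when $e(\theta)<\infty$. The coefficients depend only on $f$ and $V_i$. After the substitution $W_j=(V_j-\theta)/\tau$, the sum
\[
p(\theta;V)=\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{|I|+1}P_I
\]
is a polynomial in $\theta$ of degree at most $2k$ whose coefficients depend only on $f$ and $V$.

The normalized sums $\sum_{j\le4k}W_j/\sqrt{4k}$ and $\sum_{j\in I}W_j/\sqrt{|I|}$ have correlation $\sqrt{|I|/(4k)}\le\frac12$. By Mehler's formula, the degree-$j$ Hermite component of $Y_I$ has at most $2^{-j}$ times the norm of that of $Y$. In the Hermite basis of $(W_j)_{j\in I}$, the difference $Y_I-P_I$ consists of terms of $Y_I$ of total degree above $2k$. Thus $\|Y_I-P_I\|\le4^{-k}\|Y\|$. Summing over fewer than $2^k$ sets and adding \eqref{eq:hoeff} proves \eqref{eq:p1}.

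With $V$ fixed, $\partial_\theta P_I=-\tau^{-1}\sum_{j\in I\setminus\{i\}}\partial_{W_j}P_I$. A polynomial $P$ of degree at most $2k$ in standard Gaussian variables satisfies $\|\partial P\|^2\le2k\|P\|^2$. By the Cauchy--Schwarz inequality,
\[
\|\partial_\theta P_I\|^2\le2k^2\tau^{-2}\|Y\|^2=8k^3\sigma^{-2}e(\theta).
\]
Summing the norms over $I$ proves \eqref{eq:p2}. \hfill$\square$

\section{Proof of Lemma \ref{lem:vol}}\label{app:vol}

We use two classical results. The \emph{area formula} \cite[Sec.~3.2]{federer} states that, for a $C^1$ map $\Psi:\R^n\to\R^n$ and a measurable $g\ge0$,
\[
\int g(x)\,|\det\partial\Psi(x)|\,dx=\int\sum_{x\in\Psi^{-1}(t)}g(x)\,dt.
\]
The sum may be restricted to \emph{regular} preimages, those with $\det\partial\Psi(x)\ne0$.

The \emph{two-group B\'ezout theorem} \cite{ms} concerns $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ variables. If equation $i$ has degrees at most $(d_i,d_i')$ in the two groups, the number of isolated complex solutions is at most the coefficient of $t_1^{n_1}t_2^{n_2}$ in $\prod_i(d_it_1+d_i't_2)$. With one group, this is the product of the degrees. A real solution with a nonsingular Jacobian is isolated.

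\subsection{An Integral Inequality}

Let $H_1(\theta),\dots,H_q(\theta)$ be symmetric $S\times S$ matrices that are positive semidefinite for real $\theta$ and whose entries are polynomials of degree at most $2d$. Given $z_1,\dots,z_q\in\R^S$, put $v_i(\theta)=(I+H_i(\theta))^{-1}z_i$. Call a function \emph{admissible} if it has the form
\[
P(\theta)+\sum_{i=1}^q\langle c_i,v_i(\theta)\rangle,
\]
where the $c_i$ are constant vectors and $P$ is a polynomial of degree at most $2d$. The next lemma bounds an integrated maximum likelihood of the type introduced by Shtarkov \cite{shtarkov}.

\begin{lemma}[Integrated Maximum Likelihood]\label{lem:sht}
Let $f:\R^S\to\R^{n_f}$, $h:\R^S\to\R^{n_h}$ and $R:\R^S\to\R$ have admissible components. Suppose that for each $\theta$ there is a matrix $D$ with
\begin{equation}\label{eq:hyp}
\partial f(\theta)=D\,\partial h(\theta),\qquad \tfrac12\log\det(I+DD^T)+\pi|h(\theta)|^2\le R(\theta).
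\end{equation}
Then
\begin{equation}\label{eq:sht}
\int_{\R^{n_f}}\sup_\theta e^{-\pi|y-f(\theta)|^2-R(\theta)}\,dy\le\sum_{j=0}^{\min(S,n_f)}\binom{n_f}{j}\binom{n_h}{j}(33dq)^{S+j}.
\end{equation}
\end{lemma}

\begin{proof}
For $\gamma>0$ define
\[
\mathcal I_\gamma=\int_{[0,1]^S}\int_{\R^{n_f}}\max_\theta e^{-\pi|y-f(\theta)|^2-R(\theta)-\gamma|\theta-\zeta|^2}\,dy\,d\zeta.
\]
The maximum exists because $R\ge0$. By monotone convergence, $\mathcal I_\gamma$ tends to the left side of \eqref{eq:sht} as $\gamma\downarrow0$. It suffices to bound $\mathcal I_\gamma$.

At a maximizer, set $x=y-f(\theta)$. The first-order condition gives
\begin{equation}\label{eq:foc}
\zeta=\theta+\frac1{2\gamma}\nabla_\theta\big(R(\theta)-2\pi\langle x,f(\theta)\rangle\big),\qquad y=f(\theta)+x.
\end{equation}
Regard \eqref{eq:foc} as a smooth map $(\theta,x)\mapsto(\zeta,y)$. By the area formula,
\[
\mathcal I_\gamma\le\int\mathbf 1\{\zeta\in[0,1]^S\}\,e^{-\pi|x|^2-R(\theta)}\,|\det\partial(\zeta,y)|\,d\theta\,dx.
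\]
We have $\partial y=[D\ \ I]\,\partial(h,x)$. By \eqref{eq:hyp}, every maximal minor of $[D\ \ I]$ has magnitude at most $\det(I+DD^T)^{1/2}\le e^{R-\pi|h|^2}$. The Cauchy--Binet formula thus gives
\begin{equation}\label{eq:cb}
\mathcal I_\gamma\le\sum_{\mathcal J}\int\mathbf 1\{\zeta\in[0,1]^S\}\,e^{-\pi|(h,x)_{\mathcal J}|^2}\,\big|\det\partial\big(\zeta,(h,x)_{\mathcal J}\big)\big|\,d\theta\,dx,
\end{equation}
where $\mathcal J$ ranges over the choices of $n_f$ coordinates of $(h,x)$. Suppose that $\mathcal J$ contains $j$ coordinates of $h$. The determinant vanishes if $j>S$, since $h$ depends only on $\theta$. There are $\binom{n_f}{j}\binom{n_h}{j}$ choices for each $j$. By the area formula and $\int e^{-\pi|t|^2}dt=1$, each integral in \eqref{eq:cb} is at most the largest number of regular preimages of a point under $(\zeta,(h,x)_{\mathcal J})$.

To count these preimages, note that $n_f-j$ coordinates of $x$ are prescribed. The remaining $j$ coordinates and $\theta$ form a first group of $n_1=S+j$ unknowns. Write
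\[
R-2\pi\langle x,f\rangle=P(\theta,x)+\sum_i\langle c_i(x),v_i(\theta)\rangle,
\]
where $P$ and the $c_i$ are affine in $x$. Introduce a second group of $n_2=2qS$ unknowns $u_i,v_i\in\R^S$ with the equations
\begin{equation}\label{eq:aux}
(I+H_i(\theta))v_i=z_i,\qquad (I+H_i(\theta))u_i=c_i(x).
\end{equation}
The $l$-th component of the gradient in \eqref{eq:foc} is then $\partial_lP-\sum_iu_i^T(\partial_lH_i)v_i$. Hence the $S$ equations prescribing $\zeta$ have degrees at most $(2d,2)$. The equations \eqref{eq:aux} and the $j$ equations prescribing coordinates of $h$ have degrees at most $(2d,1)$.

At real $\theta$, the Jacobian of \eqref{eq:aux} with respect to $(u,v)$ is invertible, and its Schur complement in the full Jacobian is the Jacobian of the original equations. Distinct regular preimages therefore give distinct nonsingular solutions. By the two-group B\'ezout theorem, their number is at most
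\[
2^S(2d)^{n_1}\binom{n_1+n_2}{n_1}\le\big(4de(1+2q)\big)^{n_1}\le(33dq)^{S+j}.\qedhere
\]
\end{proof}

\subsection{Uniform Trace Estimation}

\begin{lemma}[Uniform Trace Estimator]\label{lem:trace}
Let $H_1,\dots,H_q$ be as above, and let $M_i(\theta)=\pm(I+H_i(\theta))^{-1}$ with arbitrary fixed signs. There exist $z_1,\dots,z_q\in\R^S$ such that
\[
\sup_{\theta\in\R^S}\Big|\sum_{i=1}^q\big(z_i^TM_i(\theta)z_i-\tr M_i(\theta)\big)\Big|\le15S\sqrt{q\log(128dq^2)}.
\]
\end{lemma}

\begin{proof}
Let $M(\theta)$ be the block-diagonal matrix with blocks $M_i(\theta)$. It is symmetric and has operator norm at most one. Let $z,z'$ be independent standard Gaussian vectors in $\R^{qS}$. Then so are $g=(z+z')/\sqrt2$ and $g'=(z-z')/\sqrt2$. By Jensen's inequality,
\begin{equation}\label{eq:dec}
\E\sup_\theta|z^TMz-\tr M|\le\E\sup_\theta|z^TMz-z'^TMz'|=2\,\E\sup_\theta|g^TMg'|.
\end{equation}

We bound the last expectation through the Wills functional, as in \cite{vitale}. Fix $g'\ne0$ and put $\Xi=2S\log(128dq^2)$ and $b=\sqrt{\Xi/(2\pi)}$. The map $f(\theta)=bM(\theta)g'/|g'|$ satisfies $|f|\le b$, and it is admissible with respect to the blocks of $g'$. Apply Lemma~\ref{lem:sht} with $h=f$ and with $D$ the orthogonal projection onto the range of $\partial f$. Since $D$ has rank at most $S$, the constant $R=\pi b^2+\frac S2\log2$ satisfies \eqref{eq:hyp}. Using $\sum_{j\le S}\binom{qS}{j}\le(eq)^S$, we obtain
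\[
\int\sup_\theta e^{-\pi|y-f(\theta)|^2}dy\le e^{\pi b^2}2^{S/2}(33edq^2)^{2S}\le e^{\pi b^2+\Xi}.
\]
The left side equals $\E_g\sup_\theta\exp(\sqrt{2\pi}\langle g,f\rangle-\pi|f|^2)$. Jensen's inequality now gives $\sqrt{2\pi}\,\E_g\sup_\theta\langle g,f\rangle\le2\pi b^2+\Xi=2\Xi$, that is,
\[
\E_g\sup_\theta g^TMg'\le2|g'|\sqrt\Xi.
\]
The centered symmetric process $U_\theta=g^TM(\theta)g'$ satisfies
\[
\sup_\theta|U_\theta|\le|U_0|+\sup_\theta(U_\theta-U_0)+\sup_\theta(U_0-U_\theta).
\]
Thus $\E_g\sup_\theta|U_\theta|\le5|g'|\sqrt\Xi$, and \eqref{eq:dec} is at most $10\sqrt{qS\Xi}$. Some realization of $z$ does not exceed this expectation.
\end{proof}

\subsection{The Cost of One Round}

We now prove Lemma~\ref{lem:vol}. Empty rounds may be discarded. Below, $C_1,C_2,C_3$ are absolute constants. For fixed $y$, define
\[
\Gamma_n(\theta)=\sum_{i\le n}(\partial p_i)^T\partial p_i,\qquad \Lambda_n(\theta)=\log\det(I+\Gamma_n(\theta)),
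\]
with $\Gamma_0=0$ and $\Lambda_0=0$. Both depend on $y$ only through $y_{<n}$. Let $\Theta_n(y_{\le n})$ be the open set of $\theta$ satisfying
\[
|\theta|^2+\sum_{i\le n}|y_i-p_i(\theta)|^2<S,\qquad \tr\Gamma_n(\theta)<e^dS.
\]
Define
\[
g_n(y_{\le n})=\sup_{\theta\in\Theta_n(y_{\le n})}e^{-(\Lambda_n(\theta)-\Lambda_{n-1}(\theta))/2},
\]
with the value zero if the set is empty. The supremum can be taken over rational points, so $g_n$ is measurable. We claim that, for every $y_{<n}$,
\begin{equation}\label{eq:round}
\int g_n(y_{\le n})\,dy_n\le d^{\,3(S+m_n)}e^{C_3S\sqrt{\log d}}.
\end{equation}

Fix $y_{<n}$. For $t\ge0$ we have $\log(1+t)=\int_0^\infty t(t+e^u)^{-1}du$, and the integrand decreases in $u$. Therefore
\[
0\le\log(1+t)-\sum_{j=1}^d\Big(1-\frac1{1+e^{-j}t}\Big)\le1+e^{-d}t.
\]
Apply this to the eigenvalues of $\Gamma_n$ and $\Gamma_{n-1}$. It follows that $\Lambda_n-\Lambda_{n-1}$ differs by at most $S+e^{-d}\tr\Gamma_n$ from
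\[
\sum_{j=1}^d\Big[\tr(I+e^{-j}\Gamma_{n-1})^{-1}-\tr(I+e^{-j}\Gamma_n)^{-1}\Big].
\]
Repeat each of these $2d$ signed matrices $d$ times, so that $q=2d^2$, and choose the $z_i$ by Lemma~\ref{lem:trace}. The function $Q(\theta)=d^{-1}\sum_iz_i^TM_i(\theta)z_i$ is admissible, and for all $\theta$,
\begin{equation}\label{eq:proxy}
|Q-(\Lambda_n-\Lambda_{n-1})|\le\Delta(\theta):=C_1S\sqrt{\log d}+e^{-d}\tr\Gamma_n(\theta).
\end{equation}

Now take
\[
f=p_n,\qquad h=(\theta,\,p_1-y_1,\dots,p_{n-1}-y_{n-1}),\qquad R=\pi|h|^2+\tfrac12(Q+\Delta).
\]
All components are admissible, and $(\partial h)^T\partial h=I+\Gamma_{n-1}$. The matrix $D=\partial p_n(I+\Gamma_{n-1})^{-1}(\partial h)^T$ satisfies $\partial f=D\,\partial h$ and
\[
\log\det(I+DD^T)=\log\det\big(I+\partial p_n(I+\Gamma_{n-1})^{-1}(\partial p_n)^T\big)=\Lambda_n-\Lambda_{n-1}.
\]
Hence \eqref{eq:proxy} implies \eqref{eq:hyp}. For $\theta\in\Theta_n(y_{\le n})$, it also implies
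\[
\pi|y_n-p_n(\theta)|^2+R(\theta)\le\tfrac12(\Lambda_n-\Lambda_{n-1})+C_2S\sqrt{\log d}.
\]
So $g_n$ is at most $e^{C_2S\sqrt{\log d}}$ times the integrand in \eqref{eq:sht}. Since $n_f+n_h\le2S$, the right side of \eqref{eq:sht} is at most $4^S(66d^3)^{S+m_n}$. This proves \eqref{eq:round}.

\subsection{Combining the Rounds}

For $(\theta,y)\in\mathcal U$, we have $\theta\in\Theta_n(y_{\le n})$ for every $n$. Telescoping gives $1\le e^{\Lambda_N(\theta)/2}\prod_ng_n(y_{\le n})$. With $\mathcal U_y=\{\theta:(\theta,y)\in\mathcal U\}$, we get
\begin{equation}\label{eq:tele}
\operatorname{vol}(\mathcal U)\le\int\prod_{n=1}^Ng_n(y_{\le n})\left[\int_{\mathcal U_y}e^{\Lambda_N(\theta)/2}d\theta\right]dy.
\end{equation}

Fix $y$, write $p=(p_1,\dots,p_N)$, and let $h=(\theta-\hat w(y),\,p(\theta)-y)$. By the Cauchy--Binet formula, $e^{\Lambda_N/2}\le\sum_{\mathcal J}|\det\partial h_{\mathcal J}|$, where $\mathcal J$ ranges over at most $4^S$ choices of $S$ coordinates. On $\mathcal U_y$,
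\[
1\le e^{2\pi S}\exp\big(-\pi|\theta-\hat w(y)|^2/r^2-\pi|p(\theta)-y|^2\big).
\]
If $\mathcal J$ contains $j\le m$ coordinates of $p-y$, then a point has at most $d^j$ regular preimages under $h_{\mathcal J}$. Keep only the coordinates in $\mathcal J$ in the Gaussian weight and apply the area formula. The contribution of $\mathcal J$ is at most $e^{2\pi S}d^jr^{S-j}$. The bracket in \eqref{eq:tele} is therefore at most $(4e^{2\pi})^Sd^mr^{S-m}$.

Integrating over $y_N,y_{N-1},\dots,y_1$ in this order and using \eqref{eq:round} proves \eqref{eq:vol}. \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We may take $m=\sum_nm_n$. Let $\varepsilon=L^{-7(N+2)/(1-\rho)}$.

\emph{Conditioning on the state.} By Lemma~\ref{lem:net}, \eqref{eq:power} and Markov's inequality, the state has the following two properties with probability $1-o(1)$. First, \eqref{eq:net} holds in all $N\le L$ rounds. Second, the conditional expectation of the total transmitted energy is at most $\lambda\ell S$. Fix such a state. Then
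\[
\mathcal E:=\sum_n\sum_Xa_X^2\,\E|x_X|^2\le c_0L\ell S.
\]

\emph{Reduction to polynomials.} Let $k=\lceil L\rceil$, so that $4^k\ge K_n$ for large $\lambda$. Generate $V$ from $\theta$ as in Lemma~\ref{lem:poly}, conditionally independently of everything else. The protocol does not use $V$, and the same $V$ serves for all rounds.

Write $x_X=f_X(u_X;y_{<n})$. For each $y_{<n}$, apply Lemma~\ref{lem:poly} to
\[
f(u)=\sum_{X\in\Phi_n\cap\mathcal C_0}a_Xf_X(u;y_{<n}),
\]
and call the resulting polynomial $p_n(\cdot\,;V,y_{<n})$. Its coefficients are integrals of $f$, so they are jointly measurable. Given $(\theta,y_{<n})$, the data of round $n$ are independent $\mathcal N(\theta,\sigma^2I_S)$ vectors. Put $\mathcal E_n=\sum_Xa_X^2\,\E[|x_X|^2\mid\theta,y_{<n}]$. Then:
\begin{itemize}
\item the conditional mean of $y_n$ is $\E_\xi f(\theta+\sigma\xi)$;
\item the trace of its conditional covariance is at most $m_n+\mathcal E_n$, by independence;
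\item $\E_\xi|f(\theta+\sigma\xi)|^2\le K_n\mathcal E_n$, by the Cauchy--Schwarz inequality.
\end{itemize}
Since $\sum_n\E\,\mathcal E_n=\mathcal E$, the bounds \eqref{eq:p1} and \eqref{eq:p2} give
\begin{align*}
\E\Big[|\theta|^2+\sum_n|y_n-p_n(\theta)|^2\Big]&\le S+2(m+\mathcal E)+8\mathcal E=O(L\ell S),\\
\E\sum_n|\partial p_n(\theta)|^2&\le8k^34^k\sigma^{-2}c_0\lambda\,\mathcal E=o(\lambda^3S).
\end{align*}
Set $b=L\ell^2$ and $d=3k$, so that $e^d\ge\lambda^3$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
|\theta|^2+\sum_n|y_n-p_n(\theta)|^2<bS,\qquad \sum_n|\partial p_n(\theta)|^2<e^dS.
\end{equation}

\emph{Density bound.} Given $V$, the vector $\theta$ is Gaussian with covariance $(1+4k^2/\sigma^2)^{-1}I_S$. By \eqref{eq:channel}, the density of $y_n$ given $(\theta,V,y_{<n})$ is at most one. Hence the joint density of $(\theta,y)$ given $V$ is at most $(1+4k^2/\sigma^2)^{S/2}$.

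\emph{Volume bound.} Fix $V$, and consider the set of $(\theta,y)$ satisfying both \eqref{eq:good} and $|\theta-\hat w(y)|^2\le\varepsilon S$. Divide $\theta$, $y$, the $p_n$ and $\hat w$ by $\sqrt b$. This preserves degrees and Jacobians, so Lemma~\ref{lem:vol} applies with $r^2=\varepsilon/b$. Undoing the scaling multiplies the volume by $b^{(S+m)/2}$. The conditional probability of the set is therefore at most
\[
(1+4k^2/\sigma^2)^{S/2}\;b^m\;\varepsilon^{(S-m)/2}\;d^{\,3NS+4m}\;e^{CNS\sqrt{\log d}}.
\]
Since $k$, $b$ and $d$ all equal $L^{1+o(1)}$ and $m\le\rho S$, this is at most
\[
\varepsilon^{(1-\rho)S/2}L^{(3+o(1))(N+2)S}=L^{-(\frac12-o(1))(N+2)S}\le\frac1L.
\]
Adding the probabilities of the excluded states and of the failure of \eqref{eq:good} proves \eqref{eq:conv}. \hfill$\square$

\end{document}
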